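\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{CF}}
\DeclareMathOperator{\Int}{int}
\allowdisplaybreaks

\begin{document}

\title{Bijective Parametrization of Strictly Copositive Matrices \\ of Every Size with One Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong and Nance parametrized the $3\times3$ copositive cone almost bijectively and asked about larger matrices and forms of higher degree. We treat all sizes and degrees at once. The interior of every pointed convex semialgebraic cone is the image of an open orthant under a diffeomorphism $(\tau+\sqrt{1+\tau^2})\,\varphi$, where $\tau$ and $\varphi$ are rational. It also has a polynomial parametrization with exactly one redundant parameter, and the closed cone has an almost bijective analytic parametrization by a polyhedron. The key result is that, for a convex open semialgebraic set $U$, the cylinder $U\times\R$ is the image of an orthant under a diffeomorphism given by rational functions. For an arbitrary open semialgebraic $U$, some $U\times\R^k$ is such an image if and only if $U$ is contractible. For copositive matrices of size at least $15$ the square root cannot be removed.
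\end{abstract}

\section{Introduction}

Positive definite matrices are easy to generate. The Cholesky factorization produces each of them exactly once from parameters that are subject only to sign conditions. It is natural to want the same for the matrices introduced by Motzkin \cite{Motzkin}, whose quadratic forms are tested only on non-negative vectors.

\begin{definition}[Copositive Cone]
A real form is \emph{copositive} if it is non-negative on the non-negative orthant. We write $\CF_n\subset\R^{n(n+1)/2}$ for the cone of symmetric $n\times n$ matrices whose quadratic form is copositive.
\end{definition}

The interior of $\CF_n$ consists of the \emph{strictly} copositive matrices. Diananda's decomposition \cite{Diananda} generates $\CF_n$ for $n\le4$, with twice as many parameters as necessary. Hong and Nance \cite{HN1} found a rational map onto $\CF_3$ which is \emph{almost bijective}, meaning surjective and injective off a null set. In \cite{HN2} they did the same for copositive polynomials in one variable. Both constructions start from an explicit description of the boundary, and both papers leave the general case open.

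Some tools apply to all semialgebraic sets. Cylindrical decomposition gives bijective parametrizations \cite{GRS}, but these are piecewise and use roots of polynomials of high degree. Convex polyhedra and their interiors are images of Euclidean spaces under everywhere defined rational maps \cite{FGU}. The images of Euclidean spaces and of closed balls under analytic semialgebraic maps have been characterized \cite{Fernando,CF1}. These results concern surjectivity and do not give injectivity. The uniformization of Carbone and Fernando \cite{CF2} is almost bijective, but its domain is a manifold with corners rather than a polyhedron. So we are left with the following.

\begin{problem}\label{prob}
For every $n$, parametrize $\CF_n$ bijectively, up to a null set, by a single formula on an easily described domain. Use as few non-rational operations as possible. Do the same for copositive forms of every degree.
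\end{problem}

We will show that one square root is always enough. Theorem \ref{thm:main} gives, for every pointed convex semialgebraic cone $K\subset\R^N$ with interior points, a diffeomorphism
\[
\R^N_{>0}\to\Int K,\qquad x\mapsto\Big(\tau(x)+\sqrt{1+\tau(x)^2}\Big)\varphi(x),
\]
where $\tau$ and $\varphi$ are rational. The square root only sets the length of the output, and its direction is rational. The theorem also gives a polynomial version with one redundant parameter, and an almost bijective version for the closed cone. Section \ref{sec:sharp} shows that for large copositive cones the displayed formula cannot be made rational and cannot be made to cover the boundary. Our proof establishes existence and does not bound the degrees of $\tau$ and $\varphi$.

We use \cite{BCR} for standard real algebraic geometry. A function is \emph{Nash} if it is analytic and semialgebraic. On a compact set this means that it is Nash on a neighborhood. A function is \emph{regular} on a set if it is a quotient of polynomials whose denominator has no zero there. A \emph{regular diffeomorphism} is a diffeomorphism with regular components. Its inverse need not be rational. We will twice use that a proper local diffeomorphism from a connected manifold to a simply connected manifold is a diffeomorphism.

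\section{Examining a Small Example}\label{sec:example}

Let $f(p)=p_1^4+p_2^4$ and $U=\{p\in\R^2:f(p)<1\}$. The boundary of $U$ has genus three, so we cannot begin by parametrizing it rationally. Instead we add a variable $w>0$ and put
\[
\varphi(p,w)=\frac{4p}{3+f(p)+w^2},\qquad \tau(p,w)=w+\frac{f(p)-1}{w}.
\]
We claim that $(\varphi,\tau)$ is a bijection from $\R^2\times\R_{>0}$ onto $U\times\R$. On the surface $\tau=c$ we have $f(p)=1+cw-w^2$, and hence
\[
f(\varphi)=\frac{1+cw-w^2}{(1+cw/4)^4}.
\]
The derivative in $w$ has the sign of $-(2+\frac34c^2-\frac12cw)$, which is negative when $w>0$ and $w^2\le1+cw$. So $f(\varphi)$ decreases from $1$ to $0$ as $w$ runs through its range. Since $\varphi$ preserves the direction of $p$, the claim follows. After substituting $p_i=x_i-1/x_i$, the map $(\tau+\sqrt{1+\tau^2})(\varphi,1)$ is a bijection from $\R^3_{>0}$ onto the open cone over $U$.

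The curve $f=1$ lies in the wall $w=0$ of the domain, and $\tau$ has the form $0/0$ along it. The map spreads this curve over the whole cylinder $\partial U\times\R$, and it sends the rest of the wall to $\tau=\pm\infty$. In this way a rational map produces a boundary which is not rational.

The boundary of a slice of $\CF_n$ is very singular and has no such convenient equation, so we need three preparatory steps. We resolve the boundary into corners, we cover the result by a polytope, and we express the resulting map through one root of one polynomial. The graph of that root will play the part of the surface $\tau=0$.

\section{Resolving Singularities of the Boundary}

The first lemma is a version of Shiota's compactification \cite{Shiota}; see also \cite{Fernando,CF2}. We include a proof because we need control of the poles.

\begin{lemma}\label{lem:corners}
Let $U\subset\R^d$ be non-empty, connected, open and semialgebraic, with $d\ge1$. There are a compact $d$-dimensional Nash manifold $M\subset\R^L$, Nash functions $r_1,\dots,r_m$ on $M$, and a connected component $Q$ of $\{r_1\ge0,\dots,r_m\ge0\}$ with the following properties. Write $\rho=r_1\cdots r_m$ and $Q^\circ=Q\cap\{\rho>0\}$.
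\begin{enumerate}
\item At each point of $M$, the differentials of those $r_j$ that vanish are linearly independent.
\item There is a Nash diffeomorphism $\pi:Q^\circ\to U$ such that $\rho^e\pi$ extends to a Nash map on $M$ for some $e\ge0$. If $U$ is bounded, then $\pi$ extends to a Nash map on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Mostowski's construction \cite[\S2.7]{BCR} there is a positive Nash function $f$ on $U$ that tends to $0$ at $\partial U$. The map $y\mapsto(y,1/f(y))$ is then proper. By the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR}, there is a Nash diffeomorphism from $U$ onto an open subset $U'$ of a nonsingular real algebraic set $V$, under which this map becomes the restriction of a polynomial map on $V$. Properness makes $U'$ closed in $V$. So $U'$ is a connected component of $V$, and the inverse diffeomorphism $U'\to U$ is polynomial.

By Hironaka's theorem \cite{Hironaka}, $V=X(\R)\setminus D$, where $X$ is a smooth projective real variety, $D=D_1\cup\dots\cup D_m$ is a divisor with simple normal crossings, and polynomials on $V$ have poles only along $D$. Choose an affine open subvariety containing $X(\R)$, and in it a tuple $g_j$ of generators of the ideal of $D_j$. Locally $g_j=z_je_j$, where $z_j$ is an equation of $D_j$ and $e_j$ is a nowhere vanishing vector. Let
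\[
M=\{(x,\omega_1,\dots,\omega_m):x\in X(\R),\ \omega_j=\pm e_j(x)/|e_j(x)|\},\qquad r_j=\langle g_j,\omega_j\rangle .
\]
Then $M$ is a finite covering of $X(\R)$, and locally $r_j=\pm z_j|e_j|$. This gives (1). The set where all $r_j>0$ projects diffeomorphically onto $V$. Let $Q$ be the closure of its component over $U'$, and let $\pi$ be the induced map to $U$. Since $\rho^2=\prod|g_j|^2$, a large even power of $\rho$ clears the poles of $\pi$.

Suppose $U$ is bounded. Near a point of $Q$, take the vanishing $r_j$ as part of an analytic coordinate system. Since $\pi$ is bounded on an orthant, the analytic map $\rho^e\pi$ is divisible by the $e$th power of each of these coordinates. So $\pi$ extends.
\end{proof}

Next we straighten $Q$. For cones we only need convex $U$, but a second case costs little.

\begin{definition}[Admissible Set]
A non-empty open semialgebraic set $U\subset\R^d$ is \emph{admissible} if it is convex, or if it is contractible, simply connected at infinity, and $d\ge6$.
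\end{definition}

\begin{lemma}\label{lem:convex}
Let $U$ be admissible. Some neighborhood of $Q$ in $M$ can be identified with $\R^d$, by a smooth diffeomorphism, so that
\[
Q=\{y:\gamma_1(y)\le1,\dots,\gamma_m(y)\le1\}.
\]
Here each $\gamma_j$ is convex, positively homogeneous of degree one, and smooth and positive away from $0$. For $q\in Q$ we have $\gamma_j(q)=1$ if and only if $r_j(q)=0$, and in that case $dr_j(q)$ is a negative multiple of $d\gamma_j(q)$.
\end{lemma}

\begin{proof}
We first construct a smooth vector field $X$ on $M$ and a point $o\in Q^\circ$ such that
\begin{itemize}
\item $Xr_j<0$ on $Q\cap\{r_j=0\}$ for every $j$,
\item $X$ is the Euler field $\sum y_i\partial_i$ in a chart centered at $o$,
\item every backward trajectory starting in $Q$ tends to $o$.
\end{itemize}
A partition of unity gives a field $X_\infty$ with the first property. Then $X_\infty\rho/\rho=\sum_jX_\infty r_j/r_j$ tends to $-\infty$ at $\partial Q$. So $X_\infty\rho<0$ on $C_\varepsilon=Q\cap\{0<\rho\le3\varepsilon\}$ when $\varepsilon$ is small.

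Assume that $U$ is convex and contains $0$. Identify $Q^\circ$ with $U$ and take $o=0$. Let $\gamma$ be the gauge of $U$, and put $F(y)=|y|^2+\gamma(y)/(1-\gamma(y))$. This function is convex, semialgebraic and proper on $U$. Every subgradient $\xi\in\partial F(y)$ satisfies $\langle\xi,y\rangle\ge F(y)>0$ for $y\neq0$.

We claim that for small $\varepsilon$ and $y\in C_\varepsilon$, the vector $\nabla\rho(y)$ is not a non-negative multiple of any $\xi\in\partial F(y)$. We follow an argument of Milnor \cite[\S3]{Milnor2}. If the claim fails, curve selection gives a Nash curve $y(t)$ tending to $\partial Q$ along which $\nabla\rho=c\xi$ with $c\ge0$. The semialgebraic functions $F\circ y$ and $\rho\circ y$ tend to $\infty$ and $0$. So eventually they are differentiable, with $(F\circ y)'>0>(\rho\circ y)'$. But $(F\circ y)'=\langle\xi,y'\rangle$ for every subgradient $\xi$, so $(\rho\circ y)'=c(F\circ y)'\ge0$. This proves the claim.

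Take $3\varepsilon<\rho(0)$. By convex separation, at each $y\in C_\varepsilon$ there is a vector $v$ with $d\rho(v)<0$ and $\langle\xi,v\rangle>0$ for all $\xi\in\partial F(y)$. These conditions are open in $y$ and convex in $v$, so a smooth field $Y$ satisfies them on $\{\varepsilon<\rho<3\varepsilon\}$. Let $X$ be obtained by patching $X_\infty$ on $\{\rho<2\varepsilon\}$, the field $Y$, and the Euler field on $\{\rho>2\varepsilon\}$. Along a backward trajectory, $\rho$ increases until the trajectory enters the compact set $\{\rho\ge2\varepsilon\}$, which it never leaves. There $F$ decreases, at a rate bounded away from zero outside any neighborhood of $0$. So the trajectory tends to $0$.

In the other admissible case let $B=Q\cap\{\rho\ge2\varepsilon\}$. The set $Q^\circ$ is $B$ with an open collar attached, so $B$ is contractible and $\partial B$ is simply connected. By the $h$-cobordism theorem, a compact smooth manifold of dimension at least $6$ with these properties is a disc \cite[\S9]{Milnor1}. We obtain $X$ by patching the Euler field of this disc with $X_\infty$ just outside $\partial B$, where both fields decrease $\rho$.

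Now the flow of $X$ extends the chart at $o$ to a diffeomorphism from a neighborhood of $Q$ onto $\R^d$, under which $X$ is the Euler field. Each ray from $0$ meets $\partial Q$ exactly once, and it is transverse there to every hypersurface $r_j=0$ through that point. Thus $\partial Q$ is a graph $\log|y|=-\psi(y/|y|)$ with $\psi$ continuous on the unit sphere.

Let $S_j$ be the radial projection of $Q\cap\{r_j=0\}$. Near this part of $\partial Q$, the hypersurface $r_j=0$ is a graph $\log|y|=-\psi_j(y/|y|)$, with $\psi_j$ smooth near $S_j$. We have $\psi_j=\psi$ on $S_j$, and $\psi_j<\psi$ at nearby points outside $S_j$. Extend $\psi_j$ to the sphere by interpolating with a constant less than $\min\psi$. Then $\psi=\max_j\psi_j$, and $\psi_j=\psi$ exactly on $S_j$.

Finally apply a radial diffeomorphism of $\R^d$ that replaces $|y|$ by $|y|^\eta$ outside a small ball. The set $Q$ takes the required form with $\gamma_j(y)=|y|\exp(\eta\psi_j(y/|y|))$. For small $\eta>0$ the Hessian of $\gamma_j^2$ is positive definite away from $0$, so $\gamma_j$ is convex.
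\end{proof}

\section{Parametrizing by a Polytope}

Lemma \ref{lem:convex} suggests inscribing in $Q$ a polytope with many facets and pushing these facets outward onto $\partial Q$. We need a map that remains Nash across the edges of the polytope. The model is $(x,y)\mapsto(xy,x-y)$, which opens a quadrant into a half-plane. Accordingly, we will make each $r_j$ pull back to a product of facet equations, up to a positive factor.

\begin{theorem}\label{thm:polytope}
Let $U\subset\R^d$ be admissible. There are a polytope $P\subset\R^d$ with rational vertices and $0\in\Int P$, and Nash functions $H_0,\dots,H_d$ on $P$, such that $H_0>0$ on $\Int P$ and
\[
h=(H_1,\dots,H_d)/H_0
\]
is a diffeomorphism from $\Int P$ onto $U$. If $U$ is bounded we may take $H_0=1$, and then $h(P)=\overline U$.
\end{theorem}

\begin{proof}
We will find a Nash map $\chi:P\to Q$ that restricts to a diffeomorphism $\Int P\to Q^\circ$. Then $h=\pi\circ\chi$ has the stated form by Lemma \ref{lem:corners}.

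\emph{Prescribing the $r_j$.} Let $\nu$ be the Nash retraction of a tubular neighborhood of $M$ onto $M$, and take gradients in the metric induced from $\R^L$. For $q\in M$ and $y\in\R^m$, consider the following equations in $\lambda\in\R^m$:
\begin{equation}\label{eq:correct}
r_j\Big(\nu\big(q+\textstyle\sum_i\lambda_i\nabla r_i(q)\big)\Big)=y_j\big(1-\lambda_jr_j(q)\big),\qquad j=1,\dots,m.
\end{equation}
When $y=r(q)$ they have the solution $\lambda=0$. The Jacobian there is the Gram matrix of the $\nabla r_j(q)$ plus $\operatorname{diag}(r_j(q)^2)$. It is positive definite by Lemma \ref{lem:corners}(1). So there is a Nash solution $\lambda(q,y)$, defined for $|y-r(q)|$ uniformly small, with $\lambda(q,r(q))=0$.

\emph{Defining the map.} Identify a neighborhood of $Q$ with $\R^d$ as in Lemma \ref{lem:convex}, and let $\eta>0$ be small. Each $\gamma_j$ is the support function of a convex body with $0$ in its interior. So there is a finite set $A_j\subset\mathbb Q^d\setminus\{0\}$ with
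\[
(1+\eta)\gamma_j\le\max_{a\in A_j}\langle a,\cdot\rangle\le(1+2\eta)\gamma_j .
\]
Put $\ell_a=1-\langle a,\cdot\rangle$, and let $P\subset Q^\circ$ be the polytope on which all $\ell_a$ are non-negative. The inclusion of $P$ in $M$ is only smooth. By polynomial approximation followed by $\nu$, choose a Nash map $\iota:P\to Q^\circ$ within $\eta$ of it in the $C^1$ norm. With $\varepsilon=\eta^3/\sum_j|A_j|$, define
\[
y_j=(r_j\circ\iota)\prod_{a\in A_j}\frac{\ell_a}{\ell_a+\varepsilon},\qquad
\chi=\nu\Big(\iota+\sum_i\lambda_i(\iota,y)\,\nabla r_i(\iota)\Big).
\]
We record two facts about these products as $\eta\to0$.
\begin{enumerate}
\item[(a)] At any $p\in P$, the factors with $\ell_a(p)\ge\eta$ have product $1-O(\eta^2)$, and the logarithmic derivative of this product is $O(\eta)$.
\item[(b)] Suppose that along a sequence $\eta\to0$ we have $p\in P$ tending to $q$, and $a\in A_j$ with $\ell_a(p)<\eta$. Then $r_j(q)=0$ and $a\to d\gamma_j(q)$.
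\end{enumerate}
The choice of $\varepsilon$ gives (a). For (b), any limit $a'$ of the bounded vectors $a$ satisfies $\langle a',\cdot\rangle\le\gamma_j$ and $\langle a',q\rangle=1\ge\gamma_j(q)$. So $\gamma_j(q)=1$ and $a'$ is its gradient at $q$.

It follows that $y-r\circ\iota\to0$ uniformly. Indeed, along a sequence $p\to q$ the $j$th product tends to $1$ if $r_j(q)>0$, and $r_j\circ\iota$ tends to $0$ otherwise. So for small $\eta$ the map $\chi$ is defined, Nash, and close to the inclusion, and $\lambda\to0$ uniformly. By \eqref{eq:correct},
\begin{equation}\label{eq:pullback}
r_j\circ\chi=y_j\,\big(1-\lambda_j\cdot(r_j\circ\iota)\big).
\end{equation}
Hence $\chi$ maps $\Int P$ into $Q^\circ$ and $\partial P$ into $\partial Q$. In particular $\chi:\Int P\to Q^\circ$ is proper. Since $Q^\circ$ is contractible, it remains to show that $\chi$ is a local diffeomorphism on $\Int P$ for small $\eta$.

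\emph{The differential.} Suppose not. Along some sequence $\eta\to0$ there are points $p\in\Int P$ and unit vectors $v$ with $d\chi_p(v)=0$. We may assume $p\to q$ and $v\to v_\infty\neq0$. Let $\mu\in\R^m$ be the derivative of $\lambda(\iota,y)$ along $v$. Differentiating the definition of $\chi$, and the logarithm of \eqref{eq:pullback}, gives
\begin{align}
v_\infty+\sum_i\mu_i\nabla r_i(q)&=o(1+|\mu|),\label{eq:d1}\\
d\log y_j(v)-\mu_jr_j(q)&=o(1+|\mu|).\label{eq:d2}
\end{align}
If $r_j(q)>0$, then (a) and (b) show that $d\log y_j(v)\to dr_j(v_\infty)/r_j(q)$. The linear map sending $\mu$ to $\sum\mu_i\nabla r_i(q)$ together with the $\mu_j$ for which $r_j(q)>0$ is injective. So \eqref{eq:d1} and \eqref{eq:d2} force $\mu$ to be bounded, and we may assume that it converges. We denote the limit by $\mu$ as well.

If $r_j(q)=0$, we use
\[
d\log y_j=\frac{d(r_j\circ\iota)}{r_j\circ\iota}+\sum_{a\in A_j,\ \ell_a(p)<\eta}\frac{\varepsilon\,d\ell_a}{\ell_a(\ell_a+\varepsilon)}+O(\eta).
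\]
By (b) and Lemma \ref{lem:convex}, the covectors $d\ell_a$ in this sum tend uniformly to a positive multiple of $dr_j(q)$. All the weights are positive, and the first tends to infinity. Thus $d\log y_j(v)=C\,(dr_j(v_\infty)+o(1))$ with $C\to\infty$. The left side is bounded by \eqref{eq:d2}, so $dr_j(v_\infty)=0$.

In both cases $dr_j(v_\infty)=\mu_jr_j(q)^2$. Now \eqref{eq:d1} gives
\[
|v_\infty|^2=-\sum_j\mu_j\,dr_j(v_\infty)=-\sum_j\mu_j^2r_j(q)^2\le0,
\]
which is a contradiction.
\end{proof}

\section{Reducing to a Single Root}

The primitive element theorem expresses all the $H_i$ through one algebraic function. We need this function to be a \emph{simple} root of its equation on all of $P$, including the boundary. This is why Theorem \ref{thm:polytope} had to produce functions that are Nash on the closed polytope. The use of normalization below goes back to Artin and Mazur \cite{AM}.

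\begin{lemma}\label{lem:root}
Let $H_0,\dots,H_d$ be Nash functions on a $d$-dimensional polytope $P\subset\R^d$. There are a Nash function $\theta$ on $P$ and a polynomial $G(p,w)$ with
\[
G(p,\theta(p))=0,\qquad G_w(p,\theta(p))\ne0\qquad\text{for all }p\in P,
\]
such that the $H_i$ and all their partial derivatives lie in the ring
\[
\mathcal R=\left\{\frac{A(p,\theta)}{A'(p,\theta)}:A,A'\text{ are polynomials and }A'(p,\theta(p))\neq0\text{ on }P\right\}.
\]
\end{lemma}

\begin{proof}
Work on a convex open neighborhood of $P$ where the $H_i$ are Nash. Let $E=\R(p)(H_0,\dots,H_d)$, and let $B$ be the integral closure of $\R[p]$ in the finite extension $E$. Rings of analytic germs are integrally closed, so the elements of $B$ are Nash functions. Evaluating them defines a section $\sigma$ over this neighborhood of the finite map $V=\operatorname{Spec}B\to\mathbb A^d$.

A normal complex variety is analytically irreducible at each point \cite{Zariski}. At $\sigma(p)$, the $d$-dimensional variety $V(\mathbb C)$ contains the smooth $d$-dimensional image of the complexified section. So the two germs coincide, and $V(\mathbb C)\to\mathbb C^d$ is a local isomorphism at $\sigma(p)$. Consequently $\sigma(P)$ is open and closed in the compact set $Z$ of all complex points of $V$ over $P$.

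For each $p\in P$, the Chinese remainder theorem gives $b_p\in B$ with value $0$ at $\sigma(p)$ and value $1$ at the other points over $p$. Over a neighborhood of $p$ we then have $|b_p|<\frac14$ on $\sigma(P)$ and $|b_p-1|<\frac14$ on $Z\setminus\sigma(P)$. Combine finitely many $b_p$ by a partition of unity on $P$, and approximate the partition by polynomials. This gives $\theta\in B$ with
\[
|\theta|<\tfrac13\ \text{ on }\sigma(P),\qquad|\theta-1|<\tfrac13\ \text{ on }Z\setminus\sigma(P).
\]
Let $G\in\R[p][w]$ be the characteristic polynomial of $\theta$ in $E/\R(p)$. For generic $p\in P$, exactly one root of $G(p,\cdot)$, counted with multiplicity, lies in the disc $|w|\le\frac13$, and the others lie in the disjoint disc $|w-1|\le\frac13$. By continuity this holds for every $p\in P$. So $\theta(p)$ is always a simple root.

For $b\in B$, the trace of $b\,G(p,w)/(w-\theta)$ is a polynomial $A_b(p,w)$, and $A_b(p,\theta)=b\,G_w(p,\theta)$. Thus $B\subset\mathcal R$. Each $H_i$ is a rational function on $V$ that is holomorphic, and hence regular, at every point of $\sigma(P)$. By compactness, $H_i=b_k/c_k$ for finitely many pairs $b_k,c_k\in B$ such that the $c_k$ have no common zero on $P$. So $H_i=\sum b_kc_k/\sum c_k^2\in\mathcal R$. Finally, $\mathcal R$ is closed under differentiation because $\partial\theta/\partial p_i=-G_{p_i}/G_w$.
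\end{proof}

\section{Adding a Line to Remove the Root}

We now trade $\theta$ for a new variable $u$. On the graph of $\theta$ the map $h$ is already rational. Away from the graph we pull the image into the interior of $U$, which leaves room for an approximation error. The next lemma says how large the error may be. Write $P=\{\ell_1\ge0,\dots,\ell_m\ge0\}$, where $m$ is now the number of facets, and put
\[
\delta=\ell_1\cdots\ell_m,\qquad W=P\times[-1,1],\qquad\varepsilon=\frac1{64m}.
\]
Points of $W$ are written $(p,u)$.

\begin{lemma}\label{lem:cylinder}
There is $c>0$, depending only on $P$, with the following property. Let $g:W\to\R$ and $\kappa:\Int W\to\R^d$ be smooth, with $\|g-u\|_{C^1}\le c$ and $|\kappa|,|d\kappa|\le cg^2$. Then
\[
(p,u)\mapsto\left((1-\varepsilon g^2)p+\kappa,\ \frac{g}{\delta(p)(1-u^2)}\right)
\]
is a diffeomorphism from $\Int W$ onto $\Int P\times\R$.
\end{lemma}

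\begin{proof}
Call the two components $q$ and $\tau$, and put $s=1-\varepsilon g^2$. For $c<1$ we have $|g|\le2$ and $s\ge\frac12$. We can write $q=sp+(1-s)z$ with $|z|\le c/\varepsilon$, so $q\in\Int P$ when $c$ is small.

The map is proper. Indeed, let a sequence tend to $(p,u)\in\partial W$. If $g(p,u)\neq0$, then $|\tau|\to\infty$. If $g(p,u)=0$, then $|u|\le c<1$, so $p\in\partial P$ and $q\to p$.

It remains to check that the differential is injective. Let $v=(\dot p,\dot u)\ne0$ satisfy $dq(v)=0$, and write $\dot g=dg(v)$. Then
\[
s\dot p=2\varepsilon g\dot g\,p-d\kappa(v),\qquad|\dot u-\dot g|\le c|v|.
\]
For small $c$ this gives $|v|\le C|\dot g|$, with $C$ depending only on $P$. So we may normalize $\dot g=1$. Then $|\dot u-1|\le Cc$ and
\[
\dot p=\frac{2\varepsilon g}{s}(p-z'),\qquad|z'|\le Cc/\varepsilon .
\]
For small $c$ we have $z'\in P$, and hence $d\ell_i(p-z')=\ell_i(p)-\ell_i(z')\le\ell_i(p)$. It follows that $g\,d\log\delta(\dot p)\le2\varepsilon g^2m/s\le\frac14$. Now
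\[
\delta(p)(1-u^2)\,d\tau(v)=1-g\,d\log\delta(\dot p)+\frac{2gu\dot u}{1-u^2}.
\]
The last term is negative only if $gu<0$. In that case $|g|,|u|\le c$, and the term exceeds $-\frac14$. So $d\tau(v)>0$.
\end{proof}

\begin{theorem}\label{thm:line}
Let $U\subset\R^d$ be admissible, for instance convex. Then there is a regular diffeomorphism
\[
(\varphi,\tau):\R^{d+1}_{>0}\to U\times\R .
\]
\end{theorem}

\begin{proof}
Take $P$, $h$ and $H=(H_0,\dots,H_d)$ from Theorem \ref{thm:polytope}. Take $\theta,G,\mathcal R$ from Lemma \ref{lem:root}, and $c$ from Lemma \ref{lem:cylinder}.

\emph{An equation for the graph.} Since $\theta$ is a simple root, near its graph we have
\[
G/G_w=(w-\theta)+(w-\theta)^2J(p,w)
\]
with $J$ analytic. For small $\eta>0$, choose a polynomial $a(p)$ with $\|a-\theta\|_{C^1(P)}\le\eta^2$. Put $\vartheta=(\theta-a)/\eta$ and
\[
g(p,u)=\frac1\eta\,\frac{G}{G_w}(p,a+\eta u)=(u-\vartheta)\big(1+\eta(u-\vartheta)J(p,a+\eta u)\big).
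\]
As $\eta\to0$, we have $g\to u$ in $C^1(W)$. Fix $\eta$ so small that $g$ is regular on $W$, that $\|g-u\|_{C^1}\le c$, and that the second factor has no zero on $W$. The zero set of $g$ is then the graph $\Gamma=\{u=\vartheta(p)\}$. Put $s=1-\varepsilon g^2$.

\emph{Approximating to high order along the graph.} Let $\mathcal A$ be the ring of analytic functions on $W$ whose Taylor coefficients in powers of $u-\vartheta(p)$ all lie in $\mathcal R$. It contains every regular function on $W$. By the chain rule it also contains the functions $H_i(sp)$, because $s=1$ on $\Gamma$.

Let $F\in\mathcal A$, and write $F(p,\vartheta)=A(p,\theta)/A'(p,\theta)$. Evaluate $A$ and $A'$ at $w=a+\eta u$, and put $F_0=AA'/(A'^2+g^2)$. This function is regular on $W$ and equals $F$ on $\Gamma$. The Taylor series of $g$ begins with $u-\vartheta$, so $(F-F_0)/g\in\mathcal A$.

By iterating, for every $k$ we can write $F$ as a regular function plus $g^k$ times an analytic function. We may approximate this analytic function by a polynomial in the $C^1$ norm. Thus for every $k$ there are regular maps on $W$ of the form
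\begin{equation}\label{eq:Hhat}
\widehat H=H(sp)+g^kE,
\end{equation}
with $E$ analytic and $\|E\|_{C^1}$ as small as we wish.

\emph{Controlling the error.} Consider the open set $O=\{(z_0,z):z_0>0,\ z/z_0\in U\}$ and the Nash map $\Theta(z_0,z)=h^{-1}(z/z_0)$ on it. We have $\Theta\circ H=\mathrm{id}$ on $\Int P$. For $0<t\le\frac12$, the set $H((1-t)P)$ is a compact subset of $O$. Semialgebraic functions of $t$ have at most polynomial growth as $t\to0$. So there is an integer $b\geq1$ such that, for all these $t$, the closed $t^b$-neighborhood of this set lies in $O$, and $|d\Theta|,|d^2\Theta|\le t^{-b}$ on that neighborhood.

Take $k=2b+3$ in \eqref{eq:Hhat}. At a point of $\Int W$ outside $\Gamma$, apply the bounds with $t=\varepsilon g^2$. If $\|E\|_{C^1}$ is small, then $\widehat H\in O$, and the map
\[
\kappa=\Theta(\widehat H)-\Theta(H(sp))=\Theta(\widehat H)-sp
\]
satisfies
\[
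|\kappa|,\ |d\kappa|\le C\|E\|_{C^1}\,|g|^{k-1-2b}=C\|E\|_{C^1}\,g^2 .
\]
Here $C$ is independent of $E$ and of the point. On $\Gamma\cap\Int W$ we have $\widehat H=H(p)\in O$, and both $\kappa$ and $d\kappa$ vanish. So Lemma \ref{lem:cylinder} applies once $E$ is small enough. Since $(\widehat H_1,\dots,\widehat H_d)/\widehat H_0=h(sp+\kappa)$, the map
\[
\left(\frac{(\widehat H_1,\dots,\widehat H_d)}{\widehat H_0},\ \frac{g}{\delta(p)(1-u^2)}\right)
\]
is a regular diffeomorphism from $\Int W$ onto $U\times\R$.

\emph{Passing to the orthant.} Let $v_1,\dots,v_r$ be the vertices of $W$, and let $l$ be a common denominator of their coordinates. The algebraic moment map
\[
x\mapsto\frac{\sum_ix^{lv_i}v_i}{\sum_ix^{lv_i}}
\]
is a diffeomorphism from $\R^{d+1}_{>0}$ onto $\Int W$ \cite[\S4.2]{Fulton}, and it is regular. Composing the two maps finishes the proof.
\end{proof}

If more than one line may be added, the only remaining obstruction is topological. The smooth and Nash versions of the next statement are known; see \cite{Stallings,Shiota} and \cite[Appendix H]{LMI}. What is new is that the map is rational.

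\begin{theorem}\label{thm:contractible}
Let $U\subset\R^d$ be open and semialgebraic, with $d\ge1$. There is a regular diffeomorphism $\R^{d+k}_{>0}\to U\times\R^k$ for some $k$ if and only if $U$ is contractible. One may take $k=\max\{2,7-d\}$.
\end{theorem}

\begin{proof}
The condition is clearly necessary. Conversely, a product of two contractible open manifolds of positive dimension is simply connected at infinity when its dimension is at least three \cite{Stallings}. So for the stated $k$ the set $U\times\R^{k-1}$ is admissible, and Theorem \ref{thm:line} applies to it.
\end{proof}

\section{Scaling to Parametrize $\CF_n$}

An open cone is the product of a slice and a half-line, while Theorem \ref{thm:line} produces the product of a slice and a line. The square root is needed only to turn the line into a half-line.

\begin{theorem}\label{thm:main}
Let $K\subset\R^N$, with $N\ge2$, be a closed convex semialgebraic cone that has interior points and contains no line. In particular, $K$ may be $\CF_n$, or the cone of copositive forms of any positive degree in $n\geq2$ variables.
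\begin{enumerate}
\item There are regular maps $\varphi:\R^N_{>0}\to\R^N$ and $\tau:\R^N_{>0}\to\R$ such that
\[
\Phi=\big(\tau+\sqrt{1+\tau^2}\big)\,\varphi
\]
is a diffeomorphism from $\R^N_{>0}$ onto $\Int K$.
\item There are a polynomial map $\Psi$ and a regular function $\tau$ on $\R^{N+1}_{>0}$ such that $(\Psi,\tau)$ is a diffeomorphism from $\R^{N+1}_{>0}$ onto $\Int K\times\R$.
\item There are a polytope $P\subset\R^{N-1}$ and a surjective Nash map $P\times\R_{\ge0}\to K$ that restricts to a diffeomorphism between the interiors. In particular this map is almost bijective.
\end{enumerate}
\end{theorem}

\begin{proof}
The cones of copositive forms are closed and convex, and they are semialgebraic by Tarski's theorem. They contain $(x_1+\dots+x_n)^k$, for the appropriate degree $k$, as an interior point. They contain no line, because a form that vanishes on an orthant is zero.

Choose a linear functional that is positive on $K\setminus\{0\}$, and let $U$ be the slice of $\Int K$ on which it equals $1$. Then $U$ is a bounded convex open semialgebraic subset of an affine space of dimension $N-1$. The map $(y,\lambda)\mapsto\lambda y$ is a diffeomorphism $U\times\R_{>0}\to\Int K$. Take $(\varphi,\tau)$ from Theorem \ref{thm:line}. Since $t\mapsto t+\sqrt{1+t^2}$ is a diffeomorphism $\R\to\R_{>0}$, we obtain (1).

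For (2), let $D$ be a common denominator of $\varphi$ that is positive on $\R^N_{>0}$, and put $\Psi(x,\lambda)=\lambda D(x)\varphi(x)$. This map is polynomial. The map $(\Psi,\tau)$ is a diffeomorphism because $(x,\lambda)\mapsto(x,\lambda D(x))$ is a diffeomorphism of the orthant.

For (3), take $P$ and $h$ from Theorem \ref{thm:polytope}, and use $(p,\lambda)\mapsto\lambda h(p)$.
\end{proof}

The theorem applies equally to the cones of completely positive matrices, of non-negative forms, and of sums of squares.

\section{Showing That the Square Root Is Needed}\label{sec:sharp}

We now show that part (1) of Theorem \ref{thm:main} cannot be made rational. We use a deliberately weak notion. Say that a semialgebraic set $K\subset\R^N$ is \emph{rationally parametrizable} if there are finitely many rational maps $\R^N_{>0}\dashrightarrow\R^N$ under which, in total, almost every point of $K$ has exactly one preimage and almost every other point has none. A polyhedron is, up to a null set, a finite disjoint union of projective images of orthants. So this notion includes every almost bijective rational map from a polyhedron, even a piecewise one with polyhedral pieces.

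The obstruction is that a sharp edge of $K$ must be a rational curve. We detect edges by counting orderings, as in the theory of fans \cite{ABR}. The idea is related to the recursion over boundaries for positive geometries \cite{ABL}.

Suppose that $z_1,\dots,z_{N-2},x,y$ generate the function field $F$ of $\R^N$. Let $f(x,y)$ be a polynomial with a real zero $o$ at which $df\neq0$, and let $C$ be the irreducible component of $f=0$ through $o$. There is a valuation $v$ of $F$, with value group $\mathbb Z^{N-1}$ and residue field $\R(C)$, for which
\[
v(z_1)\gg\dots\gg v(z_{N-2})\gg v(f)>0 .
\]
Fix the ordering $\alpha$ of $\R(C)$ given by a half-branch at $o$. By the Baer--Krull theorem \cite[\S10.1]{BCR}, the orderings of $F$ that are compatible with $v$ and induce $\alpha$ correspond to the $2^{N-1}$ choices of signs for $z_1,\dots,z_{N-2},f$. In each of them $(x,y)$ is infinitely close to $o$, and each of these quantities is smaller in absolute value than every power of the next. An ordering \emph{lies in $K$} if the generic point of $\R^N$ satisfies the formula defining $K$ in that ordering.

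\begin{lemma}\label{lem:edge}
If $K$ is rationally parametrizable and an odd number of these orderings lie in $K$, then $\R(C)$ is a rational function field.
\end{lemma}

\begin{proof}
Discard the maps that are not dominant. Each remaining map makes $E=\R(x_1,\dots,x_N)$ a finite extension of $F$. The preimages of the generic point over the real closure of an ordering of $F$ correspond to the extensions of this ordering to $E$. So by Tarski's principle, an ordering of $F$ has exactly one extension with all $x_i>0$ if it lies in $K$, and none otherwise. Here we count over all the maps together.

Every extension of one of our orderings is compatible with a unique extension $v'$ of $v$, and it induces an extension $\alpha'$ of $\alpha$ to the residue field $k'$. Conversely, every ordering compatible with such a pair $(v',\alpha')$ restricts to one of ours. Hence for some map and some pair $(v',\alpha')$, the number of compatible orderings with all $x_i>0$ is odd.

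Let $\Lambda\cong\mathbb Z^{N-1}$ be the value group of $v'$. By the Baer--Krull theorem, the orderings just counted form a coset of the group of characters $\Lambda\to\{\pm1\}$ that are trivial on all $v'(x_i)$. This group has odd order, so it is trivial. Thus the $v'(x_i)$ generate $\Lambda/2\Lambda$, and we may assume that $v'(x_1),\dots,v'(x_{N-1})$ are linearly independent. The residue field of $v'$ on $\R(x_1,\dots,x_{N-1})$ is then $\R$.

Ohm's ruled residue theorem \cite{Ohm} says that, for a simple transcendental extension of valued fields, the residue extension is either algebraic or a simple transcendental extension of an algebraic one. Since $k'$ is ordered and contains $\R(C)$, it follows that $k'=\R(T)$. L\"uroth's theorem finishes the proof.
\end{proof}

For the cone in Section \ref{sec:example}, take $z_1$ to be the height and $C$ to be the quartic. Exactly one ordering lies in the cone, so the square root is needed there. For copositive matrices we will build an edge from a cycle of entries $-1$. Such cycles also appear in the extreme matrices of Hoffman and Pereira \cite{HP}.

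\begin{theorem}\label{thm:sharp}
For $n\ge15$ the cone $\CF_n$ is not rationally parametrizable.
\end{theorem}

\begin{proof}
First let $n=15$, and read indices modulo $15$. Put $I=\{1,5,8,12\}$ and
\[
k(i)=12\ \ (1\le i\le4),\quad k(i)=1\ \ (5\le i\le7),\quad k(i)=5\ \ (8\le i\le11),\quad k(i)=8\ \ (12\le i\le15).
\]
Let $T_i=\{i,i+1,k(i)\}$. Call a pair of distinct indices \emph{free} if it lies neither in $I$ nor in any $T_i$. An index $i\notin I$ forms non-free pairs only with $i-1$, $i+1$ and $k(i)$, and the pair $\{i-1,i+1\}$ is free. So every set of indices without a free pair lies in $I$ or in some $T_i$.

\emph{Coordinates.} A generic symmetric matrix can be written uniquely and rationally as $A=\lambda DBD$, where $D=\operatorname{diag}(1,d_2,\dots,d_{15})$, $b_{11}=1$, and $b_{i,i+1}=-1$ for $i\le14$. Put
\begin{gather*}
z_i=b_{ii}b_{i+1,i+1}-1\quad(i\le14),\qquad z_{15}=b_{1,15}+1,\qquad t_i=b_{k(i),i}+b_{k(i),i+1}\quad(i\le15),\\
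x=b_{1,8},\qquad y=b_{5,12},\qquad u_{ij}=1/b_{ij}\quad\text{for free pairs}.
\end{gather*}
The $t_i$, together with $x$ and $y$, are linear coordinates for the $17$ non-free entries that are neither on the diagonal nor on the cycle. So all these quantities, with $\lambda$ and the $d_i$, are $120$ generators of the function field. When all $z_i$ and $t_i$ vanish, each of those $17$ entries is $\pm x$ or $\pm y$, and
\[
B_I=\begin{bmatrix}1&-x&x&y\\-x&1&y&y\\x&y&1&x\\y&y&x&1\end{bmatrix}.
\]
The determinant of this matrix is
\[
f(x,y)=1-3(x^2+y^2)+x^4+2x^3y+3x^2y^2-2xy^3+y^4 .
\]
Let $c=1/\sqrt5$ and $o=(-c,-c)$. Since $f(x,x)=1-6x^2+5x^4$, we have $f(o)=0$ and $df(o)\ne0$. At $o$ the proper principal submatrices of $B_I$ are positive definite, because $c<\frac12$. So $B_I$ is positive semi-definite there, with kernel spanned by the positive vector $(2c,2c,1+c,1+c)$.

The curve $C$ is not rational. Indeed, $t=y/x$ is not constant on $C$, since $f(0,0)\ne0$, and on $C$ we have
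\[
\big(2x^{-2}-3(1+t^2)\big)^2=5t^4+8t^3+6t^2-8t+5=t^2(5\omega^2+8\omega+16),\qquad\omega=t-1/t .
\]
The roots $\omega=(-4\pm8\sqrt{-1})/5$ are distinct and differ from $\pm2\sqrt{-1}$. So the quartic in $t$ has distinct roots, and $\R(C)$ contains a function field of genus one.

\emph{Counting orderings.} We list the small quantities, smallest first, as
\[
\lambda,\quad d_2,\dots,d_{15},\quad\text{the }u_{ij},\quad z_1,\dots,z_{15},\quad t_1,\dots,t_{15},\quad f .
\]
Copositivity forces $\lambda>0$. Let $S=\operatorname{diag}(s_i)$ be the matrix of signs of $D$, with $s_1=1$. Then $A$ is copositive if and only if $B'=SBS$ is. The free entries of $B'$ are infinitely large, so they must be positive. Given $S$, this fixes the signs of the $u_{ij}$.

For a free pair the quadratic form is then concave in the direction $e_i-e_j$. So a non-negative vector of minimal support on which the form is negative has no free pair in its support (compare \cite{HJR}). Hence $B'$ is copositive if and only if $B'_I$ and all the $B'_{T_i}$ are. We examine these blocks in turn.
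\begin{enumerate}
\item Suppose $s_i\ne s_{i+1}$. The off-diagonal entries of $B'_{T_i}$ are infinitely close to $1,\pm c,\pm c$, which all exceed $-\frac12$. So this block is copositive for all four choices of signs of $z_i$ and $t_i$.
\item Suppose $s_i=s_{i+1}$, and put $s=s_is_{k(i)}$. We claim that $B'_{T_i}$ is copositive exactly when $z_i>0$ and $st_i>0$. The determinant on $\{i,i+1\}$ has the sign of $z_i$, so the first condition is necessary. If $st_i<0$, the form is negative at $(1,1,|t_i|)$. If both conditions hold, scale the diagonal to $1$, which changes the entries by much less than $|t_i|$. The block is then entrywise at least the matrix of the form $(\xi_1-\xi_2+c'\xi_3)^2+(1-c'^2)\xi_3^2$, for some $c'$ infinitely close to $\pm c$. So it is copositive.
\item The determinant of $B'_I$ has the sign of $f$. If $f>0$, the block is positive definite. If $f<0$ and $S$ is constant on $I$, it has a negative eigenvalue with a positive eigenvector, so it is not copositive. If $S$ is not constant on $I$, it is infinitely close to a positive semi-definite matrix whose kernel is spanned by a vector of mixed signs, so it is copositive.
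\end{enumerate}
In particular, copositivity of $B'_I$ depends only on $S$ and on the sign of $f$. If $S$ is not the identity, then case 1 occurs for some $i$, and the number of orderings in $\CF_{15}$ with this $S$ is even. If $S$ is the identity, there is exactly one. The total is odd, so Lemma \ref{lem:edge} applies.

For $n>15$, put $a_{nn},a_{1n},\dots,a_{n-1,n}$ at the front of the list used for $n-1$. Since $|a_{nn}|$ is much smaller than $a_{in}^2/|a_{ii}|$, the matrix is copositive exactly when these new entries are positive and the leading block is copositive. The count and the curve are unchanged.
\end{proof}

We have not tried to lower the number $15$. Finally, we explain why parts (1) and (3) of Theorem \ref{thm:main} are separate statements. The orthant has too few facets for a formula with one square root to reach the whole boundary.

\begin{lemma}\label{lem:boundary}
Let $N=n(n+1)/2$. Suppose $\Phi:\R^N_{\ge0}\to\CF_n$ is continuous and surjective, and that it restricts to a Nash map from $\R^N_{>0}$ into $\Int\CF_n$. If its components generate an extension of $\R(x)$ of degree $e$, then $eN\ge2^n-1$. In particular $e>2$ for $n\ge5$.
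\end{lemma}

\begin{proof}
Let $Y$ be the Zariski closure of the graph of $\Phi$. It is irreducible of dimension $N$. Apart from a set of dimension less than $N-1$, the graph over the facet $x_i=0$ lies in the divisors of $Y$ that dominate this hyperplane. There are at most $e$ such divisors, since they are the centers of distinct extensions of the $x_i$-adic valuation. The images of the facets cover $\partial\CF_n$. So the Zariski closure of $\partial\CF_n$ has at most $eN$ components of dimension $N-1$.

On the other hand, let $I$ be a non-empty set of indices. A matrix lies in $\partial\CF_n$ if $A_I$ is positive semi-definite with a positive null vector and all other entries are positive. These matrices form an $(N-1)$-dimensional subset of the irreducible hypersurface $\det A_I=0$. This gives $2^n-1$ components.
\end{proof}

\section{Conclusion}

Theorem \ref{thm:main} answers Problem \ref{prob} for matrices of every size and forms of every degree. For $n\ge15$, Theorem \ref{thm:sharp} shows that the number of square roots needed is exactly one, and that the redundant parameter in the polynomial version cannot be dropped. Hong and Nance proposed reaching larger $n$ by first parametrizing the copositive matrices with a non-negative null vector. Our construction avoids that step and needs no description of the boundary. In exchange it relies on resolution of singularities and on approximation, so in general it gives no formula as short as theirs.

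\begin{question}
How small can the degrees of $\varphi$ and $\tau$ be for $\CF_n$? Does $k=1$ suffice in Theorem \ref{thm:contractible} for every contractible $U$?
\end{question}

\end{document}
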